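\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof That HOGWILD!-Gibbs Is Accurate for Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Dikkala and Jayanti~\cite{DDJ18} showed that, on an $n$-node Ising model with no external field satisfying Dobrushin's condition, asynchronous Gibbs sampling estimates a degree-$d$ polynomial with bounded coefficients up to a bias of $O((n\log n)^{(d-1)/2})$. Their argument bounds every moment of the Hamming distance between the asynchronous and sequential samplers, and imports concentration theorems for polynomials. We give a short, self-contained proof that needs neither. The polynomial is Lipschitz outside a set of small probability, and the Cauchy--Schwarz inequality shows that the asynchronous sampler is unlikely to be in that set. Hence only the mean of the Hamming distance matters. There is no induction on the degree.
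\end{abstract}

\section{Introduction}
\label{sec:intro}

Gibbs sampling updates one variable at a time, and each update depends on the ones before it. A simple way to parallelize it is to let several threads update a shared state without locks, accepting that some of the values they read are stale. This method was proposed by Smola and Narayanamurthy~\cite{SN10}, and is called HOGWILD!-Gibbs after its counterpart for stochastic gradient descent~\cite{NRRW11}. Stale reads bias the samples, and the question is by how much.

De Sa, Olukotun and R\'e~\cite{DOR16} modeled the staleness by random delays. Under Dobrushin's condition, they showed that events depending on few variables are estimated accurately. Daskalakis, Dikkala and Jayanti~\cite{DDJ18} turned to functions of all the variables. Their main result (Theorem~6 of the arXiv version, whose numbering we follow) bounds the bias of a degree-$d$ polynomial of the Ising model by $O((n\log n)^{(d-1)/2})$. This is well below the scale $n^{d/2}$ on which such a polynomial can fluctuate.

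Their proof is the only one we know of. It couples the two samplers and bounds all moments of their Hamming distance by a double induction. It then expands the polynomial by a further induction. The terms of the expansion are controlled by concentration theorems for polynomials of the Ising model~\cite{DDK17,GLP18,GSS19}, which are substantial results in their own right (see also~\cite{AKPS19}).

\paragraph{Our Results.}
We prove the same bound, after the same number of steps, from first principles (Theorem~\ref{thm:bias}). Fix a radius $R$ of order $\sqrt{n\log n}$. Call a configuration \emph{good} if, for every $k\ge0$, the $k$-th derivatives of the polynomial are $O(R^{d-k})$ there. The proof has four steps.
\begin{itemize}
\item The two samplers can be coupled at expected Hamming distance $O(1)$ (Lemmas~\ref{lem:coupling} and~\ref{lem:errors}). This is Dobrushin's comparison argument~\cite{Dob70}, as applied to delays in~\cite{DOR16}.

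\item A sample from the Ising model is good with high probability, because the moments of any polynomial are dominated by moments of the magnetization of a ferromagnet (Lemma~\ref{lem:moments}). This domination is used to bound expectations in \cite[Lemma~3.1]{GLP18} and \cite[Section~4.3]{DDK17}, as one step of their inductions. Applying it to a power of order $\log n$ of the polynomial makes those inductions unnecessary here.

\item A sample from HOGWILD!-Gibbs is also good with high probability (Lemma~\ref{lem:rare}). We use an auxiliary chain and a change of measure, a device known from proofs of Harnack inequalities~\cite{ATW06,AC23}. The cost is a sum of squared local errors. Lin, Smith and Zhao~\cite{LSZ26} use such sums to bound the relative entropy of perturbed Gibbs samplers at stationarity, assuming entropy factorization.

\item The polynomial is $O(R^{d-1})$-Lipschitz on the good configurations (Lemma~\ref{lem:lipschitz}). Similar good sets appear in~\cite{GLP18,DDJ18}. The point here is that \emph{both} samples are good. Distant pairs are then handled by the bound on the polynomial itself, and higher moments of the Hamming distance never arise.
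\end{itemize}
The argument also avoids two difficulties in~\cite{DDJ18}. First, the Hamming bound there is $O(\log n)$, and the first-order term of the expansion (their Lemma~5 with $k=1$) inherits this logarithm, which the stated theorem does not have. Second, their Hamming argument bounds the total influence \emph{of} a node by the Dobrushin parameter, which is defined through the total influence \emph{on} a node. We obtain the stated bound under the stated condition.

\section{The Model and Preliminaries}
\label{sec:prelims}

Let $n\ge2$ and $\Omega=\{\pm1\}^n$. We write $d_H$ for the Hamming distance, and logarithms are natural. As in~\cite{DDJ18}, $\pi$ is an Ising model with no external field:
\[
\pi(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad \theta_{ij}=\theta_{ji}\in\mathbb{R},\quad\theta_{ii}=0 .
\]
Given the other nodes, node $i$ has mean $m_i(x)=\tanh\big(\sum_j\theta_{ij}x_j\big)$.

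\begin{definition}[Polynomials]
For $\bi=(i_1,\dots,i_d)\in[n]^d$, with repetitions allowed, let $x_{\bi}=x_{i_1}\cdots x_{i_d}$. A \emph{degree-$d$ polynomial} is a function $f_a(x)=\sum_{\bi\in[n]^d}a_{\bi}x_{\bi}$. We write $\|a\|_\infty=\max_{\bi}|a_{\bi}|$.
\end{definition}
Polynomials with terms of several degrees are covered by treating each degree separately.

\begin{definition}[Influence and Dobrushin's Condition]
The \emph{influence} $I(j,i)$ of node $j$ on node $i$ is the maximum of the total variation distance $\frac12|m_i(x)-m_i(y)|$ over pairs $x,y$ that differ only at $j$. \emph{Dobrushin's condition} is
$\alpha:=\max_i\sum_jI(j,i)<1$.
\end{definition}
We assume this condition throughout. Changing one node at a time gives
\begin{equation}
\label{eq:influence}
|m_i(x)-m_i(y)|\le2\sum_jI(j,i)\,\one\{x_j\ne y_j\}.
\end{equation}
Taking $y=-x$ shows that $|m_i(x)|\le\alpha$ for all $x$, so $\sum_j|\theta_{ij}|\le\beta:=\artanh\alpha$. Also $I(j,i)\le|\theta_{ij}|$, since $\tanh$ is $1$-Lipschitz. As $\theta$ is symmetric, we have
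\begin{equation}
\label{eq:basic}
|m_i(x)|\le\alpha\quad\text{for all $i,x$},\qquad\qquad\sum_iI(j,i)\le\beta\quad\text{for all $j$}.
\end{equation}

Every chain in this paper is of the following kind.

\begin{definition}[Perturbed Samplers and the Greedy Coupling]
A \emph{perturbed sampler} $W_0,W_1,\dots$ has \emph{errors} $\eps_{i,t}\in\mathbb{R}$, which may depend on anything that has happened up to time $t$. At step $t+1$ it draws a uniform node $V_{t+1}\in[n]$ and a uniform number $U_{t+1}\in[-1,1]$, independently of each other and of the past. It sets node $i=V_{t+1}$ to $+1$ if
\[
U_{t+1}\le m_i(W_t)+\eps_{i,t},
\]
and to $-1$ otherwise. Two samplers are \emph{greedily coupled} if they use the same $V_t$ and $U_t$.
\end{definition}
With zero errors this is the sequential Gibbs sampler. We denote its transition kernel by $P$; it leaves $\pi$ invariant.

\begin{lemma}
\label{lem:coupling}
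Let $W,W'$ be greedily coupled perturbed samplers whose errors satisfy $\E|\eps_{i,t}-\eps'_{i,t}|\le2\delta$ for all $i,t$. Then, for any initial states,
\[
\E[d_H(W_t,W'_t)]\le ne^{-(1-\alpha)t/n}+\frac{n\delta}{1-\alpha}.
\]
\end{lemma}
\begin{proof}
Let $r_t=\max_i\Pr[W_{i,t}\ne W'_{i,t}]$. The updated node receives different values only if $U_{t+1}$ falls between the two thresholds. The probability of this is at most half their distance. So \eqref{eq:influence} gives
$r_{t+1}\le(1-\frac1n)r_t+\frac1n(\alpha r_t+\delta)$.
Since $r_0\le1$, it follows that $r_t\le(1-\frac{1-\alpha}{n})^t+\frac{\delta}{1-\alpha}$.
\end{proof}

\subsection{Modeling Stale Reads}
\label{sec:model}

We use the model of~\cite{DOR16,DDJ18}. Let $Y_t$ be the state of HOGWILD!-Gibbs after $t$ writes, with $Y_t=Y_0$ for $t<0$. For the next write, each node $j$ is read with an integer delay $\tau_{j,t}\ge0$, which returns the value $\widetilde Y_{j,t}=Y_{j,t-\tau_{j,t}}$. A uniform node $i=V_{t+1}$, independent of the past and of the delays, is then resampled with mean $m_i(\widetilde Y_t)$.

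In~\cite{DDJ18} the delay distributions are part of the specification of the sampler. They do not depend on the state of the run, and their means are at most a constant $\tau$. We need this only in the following form. Let $\F_t$ be generated by the trajectory $(Y_0,V_1,Y_1,\dots,V_t,Y_t)$. For all $j$ and $t$,
\begin{itemize}
\item[(D1)] $\E[\tau_{j,t}\mid\F_t]\le\tau$;
\item[(D2)] $\tau_{j,t}$ is independent of $(V_1,\dots,V_t)$.
\end{itemize}
The delays may be correlated with one another, their distributions may vary with $j$ and $t$, and nothing more is assumed about their tails. Zero delays give the sequential sampler.

\subsection{Moments of Polynomials under Dobrushin's Condition}

The next lemma is all that we need to know about polynomials under $\pi$. Put $\sigma^2=n/(1-\alpha)$.

\begin{lemma}
\label{lem:moments}
Let $g$ be a polynomial of degree $k\ge1$ with coefficients in $[-1,1]$. For every even $q\ge2$,
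\[
\E_\pi[g^q]\le(ekq\sigma^2)^{kq/2}.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the Ising model with parameters $|\theta_{ij}|$, let $M(x)=\sum_ix_i$, and let $r=kq$. Every monomial satisfies $|\E_\pi[x_{\bi}]|\le\E_\mu[x_{\bi}]$, by Ginibre's argument~\cite{Gin70}, which we recall. Take independent $x\sim\mu$ and $y\sim\pi$, and substitute $y_j=x_jz_j$. This shows that $\E[x_{\bi}\pm y_{\bi}]$ is a positive multiple of
\[
\sum_{z\in\Omega}(1\pm z_{\bi})\sum_{x\in\Omega}x_{\bi}\exp\Big(\sum_{j<l}\big(|\theta_{jl}|+\theta_{jl}z_jz_l\big)x_jx_l\Big).
\]
The inner sum is nonnegative: the exponential expands into monomials in $x$ with nonnegative coefficients, and each monomial sums to $0$ or $2^n$ over $\Omega$. Now $g^q$ is a degree-$r$ polynomial with coefficients in $[-1,1]$, so
\[
\E_\pi[g^q]\le\sum_{\bi\in[n]^r}\E_\mu[x_{\bi}]=\E_\mu[M^r].
\]

It remains to bound $\E_\mu[M^r]$. The model $\mu$ has the same influences as $\pi$, because for fixed $i$ the sign of $\theta_{ij}$ can be absorbed into $x_j$. For $h\ge0$, let $\mu_h\propto e^{hM}\mu$. Its conditional means are $\tanh(h+\sum_j|\theta_{ij}|x_j)$, so its Gibbs sampler is a perturbed sampler for $\mu$ with errors in $[0,h]$. Apply Lemma~\ref{lem:coupling} to the stationary Gibbs samplers of $\mu_h$ and $\mu$, with $\delta=h/2$, and let $t\to\infty$. Since $|M(x)-M(y)|\le2d_H(x,y)$ and $\E_\mu[M]=0$, we get
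\[
\frac{d}{dh}\log\E_\mu[e^{hM}]=\E_{\mu_h}[M]\le\sigma^2h .
\]
The odd moments of $M$ vanish under $\mu$, so $h^r\,\E_\mu[M^r]/r!\le\E_\mu[e^{hM}]\le e^{\sigma^2h^2/2}$. Take $h=\sqrt r/\sigma$ and use $r!\le r^r$.
\end{proof}

\section{Comparing the HOGWILD! and Sequential Gibbs Samplers}
\label{sec:compare}

In this section we view HOGWILD!-Gibbs as a perturbed sampler, by averaging over the delays. Define
\[
\eps_{i,t}=\E[m_i(\widetilde Y_t)\mid\F_t]-m_i(Y_t).
\]
These errors are functions of the trajectory up to time $t$. Given that trajectory, the next node is uniform, and if it is $i$, its new value has mean $m_i(Y_t)+\eps_{i,t}$. Hence the trajectory has the same law as that of the perturbed sampler which computes its errors by these functions.

We begin by bounding the errors, on average and then on every trajectory. The second bound rests on an observation from \cite[Lemma~2]{DDJ18}: no two nodes were last written at the same time.

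\begin{lemma}
\label{lem:errors}
For all $i$ and $t$ we have $\E|\eps_{i,t}|\le2\alpha\tau/n$. Moreover, $\sum_i\eps_{i,t}^2\le8\beta\tau^2$ almost surely.
\end{lemma}
\begin{proof}
Let $A_j$ be the least $k\in[t]$ with $V_{t+1-k}=j$, or $\infty$ if there is none. The value read at $j$ can differ from $Y_{j,t}$ only if $j$ is among the last $\tau_{j,t}$ nodes written, that is, if $\tau_{j,t}\ge A_j$. With $p_j=\Pr[\tau_{j,t}\ge A_j\mid\F_t]$, inequality \eqref{eq:influence} gives
\[
|\eps_{i,t}|\le2\sum_jI(j,i)\,p_j .
\]
By (D2) and a union bound, $\E[p_j]\le\E[\tau_{j,t}]/n\le\tau/n$. This proves the first claim. By (D1) and Markov's inequality, $p_j\le\tau/A_j$. The finite $A_j$ are distinct positive integers, so $\sum_jp_j^2\le\tau^2\sum_{k\ge1}k^{-2}\le2\tau^2$. By Cauchy--Schwarz and \eqref{eq:basic},
\[
\sum_i\eps_{i,t}^2\le4\alpha\sum_{i,j}I(j,i)\,p_j^2\le8\beta\tau^2.\qedhere
\]
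\end{proof}

From now on we realize $Y$ as this perturbed sampler. Next we show that a set which is sufficiently rare under $\pi$ is also rare for $Y_t$. The idea is to feed the errors of $Y$ to a second chain, started from $\pi$. The two chains merge because their errors are equal. The second chain stays comparable to a stationary one because the errors are small.

\begin{lemma}
\label{lem:rare}
Let $K=8\beta\tau^2/(1-\alpha^2)$. For all $B\subseteq\Omega$ and all integers $t\ge T\ge0$,
\[
\Pr[Y_t\in B]\le ne^{-(1-\alpha)T/n}+\sqrt{e^{KT/n}\,\pi(B)} .
\]
\end{lemma}
\begin{proof}
Start a perturbed sampler $Z$ at time $t-T$ from an independent sample of $\pi$. Couple it greedily with $Y$, and give it the errors $\eps_{i,s}$ of $Y$. Lemma~\ref{lem:coupling} with $\delta=0$ gives $\Pr[Y_t\ne Z_t]\le ne^{-(1-\alpha)T/n}$. It remains to bound $\Pr[Z_t\in B]$.

Write $\E_s$ for expectation given everything up to time $s$, and abbreviate $m_i=m_i(Z_s)$. A step of $P$ from $Z_s$ writes $b\in\{\pm1\}$ at node $i$ with probability $\nu(i,b)=(1+bm_i)/(2n)$. The chain $Z$ does so with probability $\nu'(i,b)=(1+bm_i')/(2n)$, where $m_i'$ is $m_i+\eps_{i,s}$ truncated to $[-1,1]$. By \eqref{eq:basic} and Lemma~\ref{lem:errors},
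\[
\sum_{i,b}\frac{\nu'(i,b)^2}{\nu(i,b)}=1+\frac1n\sum_i\frac{(m_i'-m_i)^2}{1-m_i^2}\le e^{K/n}.
\]
So for every $u:\Omega\to[0,\infty)$, Cauchy--Schwarz gives $\E_s\sqrt{u(Z_{s+1})}\le\sqrt{e^{K/n}\,(Pu)(Z_s)}$. Apply this for $s=t-1,\dots,t-T$ with $u=\one_B,P\one_B,\dots,P^{T-1}\one_B$. We obtain
\[
\Pr[Z_t\in B]\le\E\sqrt{e^{KT/n}\,(P^T\one_B)(Z_{t-T})}\le\sqrt{e^{KT/n}\,\pi(B)},
\]
where the last step uses Jensen's inequality, $Z_{t-T}\sim\pi$ and $\pi P=\pi$.
\end{proof}

\section{Estimating Polynomials Using HOGWILD!-Gibbs}
\label{sec:estimation}

We now state the main theorem. Its left-hand side depends only on the laws of the two chains, so the case $X_0=Y_0$ is \cite[Theorem~6]{DDJ18}. The case $X_0\sim\pi$ bounds the bias relative to the model itself.

\begin{theorem}[Bias of Degree-$d$ Polynomials]
\label{thm:bias}
Let $\pi$ be an Ising model with no external field and Dobrushin parameter $\alpha<1$, and let $f_a$ be a polynomial of degree $d\ge1$. Let $X$ be the sequential Gibbs sampler and $Y$ the HOGWILD!-Gibbs sampler of Section~\ref{sec:model}, with any initial distributions. For every integer $t\ge\frac{(d+1)n}{1-\alpha}\log n$,
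\[
\big|\E[f_a(X_t)]-\E[f_a(Y_t)]\big|\le C(d,\alpha,\tau)\,\|a\|_\infty\,(n\log n)^{(d-1)/2}.
\]
\end{theorem}

The proof uses one more lemma, which is deterministic. By scaling, assume $\|a\|_\infty\le1$. By averaging over permutations of the indices, assume that $a$ is symmetric. For $0\le k\le d$ and $\bi\in[n]^k$, define the \emph{slice}
\[
f_{\bi}(x)=\sum_{\bj\in[n]^{d-k}}a_{\bi\bj}\,x_{\bj}.
\]
For $k=0$ this is $f_a$ itself, and for $k=d$ it is a single coefficient. Given $R>0$, call $x$ \emph{good} if $|f_{\bi}(x)|\le R^{d-k}$ for all $0\le k\le d$ and $\bi\in[n]^k$. For $k=d$ this condition always holds.

\begin{lemma}
\label{lem:lipschitz}
If $x$ and $y$ are good, then $|f_a(x)-f_a(y)|\le2^{d+1}R^{d-1}d_H(x,y)$.
\end{lemma}
\begin{proof}
Let $\ell=\|y-x\|_1=2d_H(x,y)$. If $\ell>R$, then $|f_a(x)-f_a(y)|\le2R^d\le2R^{d-1}\ell$. If $\ell\le R$, expand $f_a$ around $x$:
\[
|f_a(y)-f_a(x)|=\Big|\sum_{k=1}^d\binom dk\sum_{\bi\in[n]^k}(y-x)_{\bi}\,f_{\bi}(x)\Big|
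\le\sum_{k=1}^d\binom dk\ell^kR^{d-k}\le2^dR^{d-1}\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $T=\lceil\frac{(d+1)n}{1-\alpha}\log n\rceil$, so that $T\le t$ and $ne^{-(1-\alpha)T/n}\le n^{-d}$. Let $q$ be the least even integer with $q\ge KT/n+3d\log n$, and let $R^2=e^3dq\sigma^2$. Then $R=O(\sqrt{n\log n})$, with a constant depending only on $d,\alpha,\tau$.

Let $B$ be the set of configurations that are not good. By Lemma~\ref{lem:moments} and Markov's inequality, a slice $g$ of degree $k\in[d]$ satisfies
\[
\pi\big(|g|>R^k\big)\le(ekq\sigma^2/R^2)^{kq/2}\le e^{-q}.
\]
There are at most $n^d$ slices of positive degree, so $\pi(B)\le n^de^{-q}\le n^{-2d}e^{-KT/n}$. Lemma~\ref{lem:rare} now gives $\Pr[Y_t\in B]\le2n^{-d}$. The same holds for $X_t$, which is the case of zero delays.

Couple $X$ and $Y$ greedily. By Lemmas~\ref{lem:coupling} and~\ref{lem:errors}, $\E[d_H(X_t,Y_t)]\le1+\frac{\alpha\tau}{1-\alpha}$. Use Lemma~\ref{lem:lipschitz} when both states are good, and $|f_a|\le n^d$ otherwise. This gives
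\[
\E|f_a(X_t)-f_a(Y_t)|\le2^{d+1}R^{d-1}\Big(1+\frac{\alpha\tau}{1-\alpha}\Big)+2n^d\cdot4n^{-d}
=O\big((n\log n)^{(d-1)/2}\big).\qedhere
\]
\end{proof}

The variance bound of \cite[Theorem~7]{DDJ18} follows.

\begin{corollary}[Variance of Degree-$d$ Polynomials]
In the setting of Theorem~\ref{thm:bias}, for $t\ge\frac{(2d+1)n}{1-\alpha}\log n$,
\[
\Var[f_a(Y_t)]\le C'(d,\alpha,\tau)\,\|a\|_\infty^2\,n^d .
\]
\end{corollary}
\begin{proof}
Assume $\|a\|_\infty\le1$. Apply Theorem~\ref{thm:bias} to the degree-$2d$ polynomial $f_a^2$, with $X_0\sim\pi$. Together with Lemma~\ref{lem:moments} for $q=2$, this gives
$\E[f_a(Y_t)^2]\le(2ed\sigma^2)^d+O((n\log n)^{d-1/2})=O(n^d)$.
\end{proof}

\subsection{Going Beyond Independent Delays}

Assumption (D2) was used once, to show that $\E[p_j]\le\tau/n$ in Lemma~\ref{lem:errors}. Suppose instead that the delays may react to the run in any way that respects (D1). We still have $p_j\le\tau/A_j$. The $A_j$ are identically distributed, and $\sum_j1/A_j\le1+\log n$, so $\E[p_j]\le\tau(1+\log n)/n$. The rest of the proof is unchanged. In this larger model, Theorem~\ref{thm:bias} therefore holds with one more factor of $\log n$.

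\begin{thebibliography}{NRRW11}

\bibitem[AC23]{AC23}
J.~M. Altschuler and S.~Chewi.
Shifted composition I: Harnack and reverse transport inequalities.
arXiv:2311.14520, 2023.

\bibitem[AKPS19]{AKPS19}
R.~Adamczak, M.~Kotowski, B.~Polaczyk, and M.~Strzelecki.
A note on concentration for polynomials in the Ising model.
\emph{Electron. J. Probab.}, 24, 2019. arXiv:1809.03187.

\bibitem[ATW06]{ATW06}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang.
Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below.
\emph{Bull. Sci. Math.}, 130:223--233, 2006.

\bibitem[DDJ18]{DDJ18}
C.~Daskalakis, N.~Dikkala, and S.~Jayanti.
HOGWILD!-Gibbs can be PanAccurate.
In \emph{Advances in Neural Information Processing Systems 31}, 2018. arXiv:1811.10581.

\bibitem[DDK17]{DDK17}
C.~Daskalakis, N.~Dikkala, and G.~Kamath.
Concentration of multilinear functions of the Ising model with applications to network data.
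In \emph{Advances in Neural Information Processing Systems 30}, 2017. arXiv:1710.04170.

\bibitem[Dob70]{Dob70}
R.~L. Dobrushin.
Prescribing a system of random variables by conditional distributions.
\emph{Theory Probab. Appl.}, 15:458--486, 1970.

\bibitem[DOR16]{DOR16}
C.~De Sa, K.~Olukotun, and C.~R\'e.
Ensuring rapid mixing and low bias for asynchronous Gibbs sampling.
In \emph{International Conference on Machine Learning}, 2016. arXiv:1602.07415.

\bibitem[Gin70]{Gin70}
J.~Ginibre.
General formulation of Griffiths' inequalities.
\emph{Comm. Math. Phys.}, 16:310--328, 1970.

\bibitem[GLP18]{GLP18}
R.~Gheissari, E.~Lubetzky, and Y.~Peres.
Concentration inequalities for polynomials of contracting Ising models.
\emph{Electron. Commun. Probab.}, 23, 2018. arXiv:1706.00121.

\bibitem[GSS19]{GSS19}
F.~G\"otze, H.~Sambale, and A.~Sinulis.
Higher order concentration for functions of weakly dependent random variables.
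\emph{Electron. J. Probab.}, 24, 2019.

\bibitem[LSZ26]{LSZ26}
N.~Lin, A.~Smith, and Y.~Q. Zhao.
Second-order perturbation bounds for Gibbs samplers under strong spatial mixing.
arXiv:2609.13495, 2026.

\bibitem[NRRW11]{NRRW11}
F.~Niu, B.~Recht, C.~R\'e, and S.~J. Wright.
HOGWILD!: A lock-free approach to parallelizing stochastic gradient descent.
In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem[SN10]{SN10}
A.~Smola and S.~Narayanamurthy.
An architecture for parallel topic models.
\emph{Proc. VLDB Endow.}, 3:703--710, 2010.

\end{thebibliography}
\end{document}
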